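# Moving a sequence of points onto a curve: worst-case bounds and an exact treatment of ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Powell's problem of moving $n$ points onto a curve, preserving their order, so that the sorted list of the lengths of the moves is least lexicographically. The curve lies in a space of fixed dimension and has $m$ rational pieces of bounded degree, such as line segments and circular arcs. Finding the roots of a polynomial of bounded degree counts as one operation. We give a deterministic algorithm that takes $\mathcal O(nm\log^2 n\,\log^*(nm))$ operations in the worst case. Its answer is always exactly optimal for an arbitrarily small perturbation of the points. For every curve, the answer is also optimal for the given points, and is certified to be so, unless they lie on an exceptional algebraic hypersurface. A second algorithm is exact for all data and takes $n^2m$ operations, apart from logarithmic factors. Under the orthogonal vectors hypothesis, the first bound cannot be improved by a power of $n$ when $m$ is about $n^\gamma$, $0<\gamma\le1$.

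## 1. Introduction

A curve that is visible in two images can be used to align them. One samples the curve in the first image, and then one has to decide where each sample belongs on the curve in the second. This application led Powell (1998) to the following problem. We are given points $x_1,\ldots,x_n$ in $\mathcal R^d$, where $n\ge2$, and a continuous curve $\mathcal S=\{s(t):0\le t\le T\}$, and we write
$$f_i(t)=\|x_i-s(t)\|_2,\qquad i=1,2,\ldots,n. \tag{1.1}$$
A vector $\underline t$ is *feasible* if $0\le t_1\le\cdots\le t_n\le T$. It is *optimal* if the list of the distances $f_i(t_i)$, sorted into decreasing order, is least lexicographically among feasible vectors.

Powell takes $d=2$ and builds $\mathcal S$ from line segments and circular arcs. We allow any fixed $d$, and we let $\mathcal S$ have $m$ pieces, on each of which the coordinates of $s$ are rational functions of bounded degree. His curves are included, because a monotone change of parameter does not alter the problem. The curve may cross or retrace itself. An *operation* is an arithmetic operation, a comparison, or the calculation of the real roots of a polynomial of bounded degree.

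Powell's algorithm combines bisection on the largest distance with rules for splitting the problem, and it leaves two matters open. The first is the amount of work. No worst-case bound is proved, and, although many of his timings are nearly linear in $n$, others grow quadratically on a fixed curve. The second is exactness. The bisection stops at a tolerance, and he observes that ties can make his choice of a parameter far from optimal. His Lemma 5 justifies that choice for an objective function that includes a discontinuous penalty.

In order to separate these matters, we call a feasible vector with distances $h_1,\ldots,h_n$ *decisive* if there is no index $i$ and feasible $\underline t$ such that
$$f_i(t_i)<h_i\qquad\text{and}\qquad f_k(t_k)\le\max[h_k,h_i],\quad k=1,2,\ldots,n. \tag{1.2}$$
Thus any reduction in one distance forces another one to rise strictly above it. Such a vector is optimal (Lemma 5 below). We call the problem decisive if it has a decisive vector. Our results are as follows, where $\log^*$ is the iterated logarithm.

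**Theorem 1** There is a deterministic algorithm that, for all data, takes $\mathcal O(nm\log^2n\,\log^*(nm))$ operations and returns a feasible $\underline t^*$ with these properties.

(a) It minimizes the largest distance.

(b) For every $\varepsilon\in(0,1)$, it is decisive, and hence optimal, for the points $(1-\varepsilon)x_i+\varepsilon s(t_i^*)$, $i=1,\ldots,n$.

(c) If the given problem is decisive, then $\underline t^*$ is optimal for it. The algorithm reports whether the problem is decisive.

Further, for every $\mathcal S$ and $n$, the data $(x_1,\ldots,x_n)$ that give an indecisive problem lie in the zero set of a nonzero polynomial.

**Theorem 2** There is a deterministic algorithm that returns an optimal vector for all data, whatever ties occur, in $\mathcal O(n^2m\log(nm)\log^2n\,\log^*n)$ operations.

The orthogonal vectors problem asks whether two lists of $p$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The orthogonal vectors hypothesis states that it cannot be solved in time $p^{2-\delta}D^{\mathcal O(1)}$ for any $\delta>0$.

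**Theorem 3** Let $0<\delta\le\gamma\le1$. Consider planar problems in which $\mathcal S$ is a smooth curve of $m\le n^\gamma$ segments and circular arcs. Suppose that an algorithm takes $\mathcal O(n^{1+\gamma-\delta})$ operations on such problems, and returns a vector that is optimal for some points within distance $n^{-2}$ of the given ones. Then the orthogonal vectors problem can be solved in $p^{2-\delta}D^{\mathcal O(1)}$ operations, in the same model of computation.

Thus, for any fixed curve and almost all data, the exact solution requires only $\mathcal O(n\log^2n\,\log^*n)$ operations. For comparison, one test of a trial distance by Powell's method costs $\mathcal O(n+m)$, and there may be $n$ successive bottlenecks, so the gain in speed is greatest when $m$ is much less than $n$.

We know of no earlier bounds like those of Theorems 1–3 for this problem, but some related ones have been studied. When $\mathcal S$ is a line, the functions (1.1) are convex, and the problem is a form of strict $L_\infty$ isotonic regression (Stout, 2012; Kyng, Rao and Sachdeva, 2015). Bach (2018) treats sums of nonconvex losses approximately, by discretization. For two polygonal curves, Buchin, Buchin, Meulemans and Speckmann (2012) compute a locally correct Fréchet matching in $\mathcal O((m+n)mn\log(mn))$ time by splitting recursively at bottlenecks, and Rote (2014) computes a lexicographic Fréchet matching in polynomial time for curves in general position. These matchings pair off whole curves, so their objectives differ from ours.

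Section 2 studies a process that lowers a threshold on the distances, and Section 3 implements it, which proves Theorem 1. Ties are the subject of Section 4. Section 5 gives the lower bound and some closing remarks.

## 2. Some properties of a descending threshold

We refer to the index $i$ as a *row*. We cut $[0,T]$ at the joins of $\mathcal S$ and at the isolated stationary points of $f_i^2$. The resulting closed intervals are the *branches* of row $i$, numbered from left to right. On each branch $f_i$ is strictly monotone or constant. The total number of branches is $N=\mathcal O(nm)$. On any piece of $\mathcal S$, two of the functions are either identical or equal at only $\mathcal O(1)$ points, which we call *crossings*.

For the sake of Section 4, we allow each $t_i$ to be confined to a closed subinterval of $[0,T]$, provided that a feasible vector exists. The branches are then truncated accordingly.

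Pairs of numbers are always compared lexicographically. The *ranked order* compares feasible vectors by their lists of pairs $(f_i(t_i),i)$, sorted into decreasing order. A best vector in this order minimizes the largest distance, but it need not be optimal. For example, let $x_1=x_2=P$ and $x_3=Q$, with $\|P-Q\|_2=1$. Let $\mathcal S$ go from $Q$ to $P$, no other point of $\mathcal S$ being within distance $1$ of both. Then the ranked order prefers the distances $(1,1,0)$ to the optimal ones $(0,0,1)$.

The following process, which we call the *sweep*, is a version of the classical method of successive minimax problems (Rice, 1962). It passes in decreasing order through the *stages* $(h,j)$, where $h\ge0$ and $j\in\{0,1,\ldots,n\}$, beginning with a level $h$ that exceeds all distances. Each row is *live* at first, and later it is *frozen* at some level $h_i$. At stage $(h,j)$, the value $t$ is *allowed* in row $i$ if
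$$(f_i(t),i)\le(h,j)\ \ \text{for a live row},\qquad f_i(t)\le h_i\ \ \text{for a frozen row}. \tag{2.1}$$
A feasible vector is *admissible* if all its components are allowed. The passage from $(h,i)$ to $(h,i-1)$ is called *step* $(h,i)$. It affects only row $i$, whose condition would change from $f_i\le h$ to $f_i<h$. If row $i$ is live, and if this change would leave no admissible vector, then the row is frozen instead, with $h_i=h$.

While the set of frozen rows is fixed, the largest distance of a live row attains a least value $h$, by compactness. Then stage $(h,n)$ has an admissible vector and stage $(h,0)$ has none, so the next freezing occurs at a step of level $h$. Hence the sweep is well defined, every stage has an admissible vector, and all rows are frozen eventually. We let $\underline t^*$ be any vector that is admissible at the end.

**Lemma 4** The vector $\underline t^*$ has the distances $h_1,\ldots,h_n$, and it is best in the ranked order. Further, there is no row $i$ and feasible $\underline t$ such that
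$$f_i(t_i)<h_i,\qquad f_k(t_k)\le h_k\ \text{ if }h_k\ge h_i,\qquad f_k(t_k)<h_i\ \text{ if }h_k<h_i. \tag{2.2}$$

**Proof** By the freezing rule, no vector with $f_i(t_i)<h_i$ is admissible at stage $(h_i,i)$. The allowed sets only shrink, so $\underline t^*$ is admissible at every stage, which gives $f_i(t_i^*)=h_i$. A vector satisfying (2.2) would be admissible at stage $(h_i,i)$, so it cannot exist.

Now let a feasible $\underline t$ reduce some of the distances, and, among the rows where it does so, let $i$ have the greatest pair $(h_i,i)$. Some component $t_k$ is not allowed at stage $(h_i,i)$. Whether row $k$ is live or frozen at that stage, we find $f_k(t_k)>h_k$ and $(f_k(t_k),k)>(h_i,i)$. Therefore, when the pairs common to $\underline t$ and $\underline t^*$ are discarded, the greatest remaining pair belongs to $\underline t$. Thus $\underline t$ is worse than $\underline t^*$. □

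**Lemma 5** A decisive vector is optimal. If one exists, then $\underline t^*$ has the same distances, so it is decisive too.

**Proof** Let a decisive vector have the distances $g_k$, and let the distances of a feasible $\underline t$ differ from them on a nonempty set of rows $\Delta$. Choose $i\in\Delta$ with the largest $g_i$. If $f_k(t_k)\le g_i$ held for all $k\in\Delta$, then $\underline t$ would contradict decisiveness. Hence some distance of $\underline t$ on $\Delta$ exceeds all the numbers $g_k$, $k\in\Delta$. It follows that $\underline t$ is strictly worse, in both the original and the ranked orders. By Lemma 4, this excludes $\underline t=\underline t^*$. □

Condition (2.2) is only slightly stronger than condition (1.2). The next lemma gives two ways of closing the gap.

**Lemma 6** (a) For $0<\varepsilon<1$, the vector $\underline t^*$ is decisive for the points $x_k'=(1-\varepsilon)x_k+\varepsilon s(t_k^*)$.

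(b) If every $t_k$ is confined to a single branch, then $\underline t^*$ is decisive for the given points.

**Proof** (a) Let $f_k'$ be the new distance functions. We have $f_k'(t_k^*)=(1-\varepsilon)h_k$ and $f_k\le f_k'+\varepsilon h_k$. If $\underline t$ and $i$ satisfy (1.2) for the new data, then $f_i(t_i)<h_i$ and
$$f_k(t_k)\le(1-\varepsilon)\max[h_k,h_i]+\varepsilon h_k,\qquad k=1,\ldots,n.$$
These inequalities imply (2.2), which is impossible.

(b) Suppose that $\underline t$ and $i$ satisfy (1.2). The midpoint of $\underline t$ and $\underline t^*$ is feasible. In each row, its distance is at most the larger of $f_k(t_k)$ and $h_k$, with strict inequality if these two numbers differ. Hence the midpoint satisfies (2.2), which is a contradiction. □

Part (a) shows that, for a fixed curve, the decisive data are dense in $\mathcal R^{dn}$. The other data form a semialgebraic set, by the Tarski–Seidenberg theorem. This set has empty interior, so it lies in the zero set of a nonzero polynomial. Thus the last assertion of Theorem 1 is proved. The argument for part (b) also applies to convex functions, so every problem on a straight line segment is decisive.

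Let $\Gamma$ be the set of all crossings and ends of branches. It has $\mathcal O(n^2m)$ elements.

**Lemma 7** In both the original and the ranked orders, some best vector has all its components in $\Gamma$.

**Proof** The best vectors form a nonempty compact set. For the original order this follows by minimizing the sorted distances in turn, and for the ranked order it follows from Lemma 4. Take a best vector with least $\sum t_i$, and suppose that some components equal $\tau\notin\Gamma$. We may move all these components together slightly in either direction. If their functions are all constant near $\tau$, then a move to the left reduces the sum. Otherwise, consider the nonconstant functions among them that are largest at $\tau$. They are identical near $\tau$, because $\tau$ is not a crossing, and they are strictly monotone. A small move that reduces them gives a better vector in both orders. Either case is a contradiction. □

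## 3. Details of the first algorithm

Powell's forward and backward searches provide the leftmost and rightmost positions of all the points for a trial distance. These positions may all change whenever the trial distance is altered. Therefore we store only the branches that contain them, which change at most $N$ times in each direction.

A *signature* $\sigma$ is a choice of one branch $\sigma_i$ in each row. At the current stage, the allowed part $I_i(\sigma)$ of that branch is an interval, possibly empty. The signature is *viable* if some admissible vector has $t_i\in I_i(\sigma)$ for all $i$.

For a nonempty interval, let $L_i(\sigma)$ be its left end, increased by an infinitesimal if that end is excluded. Let $R_i(\sigma)$ be its right end, decreased similarly. A *conflict* is either a pair $(i,i)$ with $I_i(\sigma)$ empty, or a pair $(k,i)$ with $k<i$, both intervals nonempty, and $L_k(\sigma)>R_i(\sigma)$.

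We keep two signatures $a$ and $b$, such that every viable signature satisfies $a\le\sigma\le b$ componentwise. Initially they consist of the first and last branches of the rows. The bounds remain valid as the allowed sets shrink.

**Lemma 8** (a) A signature is viable if and only if it has no conflict.

(b) If $(k,i)$ is a conflict of $a$, then $a_i$ can be increased by one. If it is a conflict of $b$, then $b_k$ can be decreased by one.

(c) If $a$ and $b$ are viable, then a value $\tau$ that is allowed in row $i$ is the $i$-th component of an admissible vector if and only if
$$\max_{k<i}L_k(a)\le\tau\le\min_{k>i}R_k(b). \tag{3.1}$$

**Proof** A conflict clearly prevents viability. If there is none, choose for every $k<i$ a point of $I_k(\sigma)$ that is at most a point of $I_i(\sigma)$. Shrink each interval to a nonempty compact one that contains its chosen points. Then an admissible vector is obtained by letting $t_i$ be the largest of the first $i$ left ends. This proves (a).

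If $\sigma\ge a$ and $I_k(a)$ is nonempty, then every point of $I_k(\sigma)$ is at least $L_k(a)$. Hence a conflict $(k,i)$ of $a$ excludes every viable signature with $\sigma_i=a_i$. The same remark gives the necessity of the left inequality of (3.1), and the assertions about $b$ follow by symmetry. Finally, if (3.1) holds, then the intervals $I_k(a)$ for $k<i$, $\{\tau\}$, and $I_k(b)$ for $k>i$ have no conflict, so the construction of part (a) applies. □

Conflicts are detected by kinetic tournaments, a device of Basch, Guibas and Hershberger (1999). For each of $a$ and $b$ we use a balanced binary tree whose leaves are the rows in order. Every node stores two *winners*, namely the rows below it with the greatest $L_i$ and the least $R_i$, ties being awarded to the larger index.

A leaf monitors whether its interval is nonempty. An internal node monitors the two comparisons that determine its winners from those of its children. It also monitors whether the greatest $L_i$ of its left child exceeds the least $R_i$ of its right child. Thus the tree reveals a conflict whenever there is one.

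A *record* is a row, together with one of its branches and the status live or frozen. There are at most $2N$ records, and each one is present in a tree during a single period of the sweep.

**Lemma 9** For any two records of different rows, the outcome of each monitored comparison changes only $\mathcal O(1)$ times, and the next change can be found in $\mathcal O(1)$ operations.

**Proof** The interval of a frozen record is fixed. Each end of the interval of a live record is either an end of its branch or a *moving* end $f_i^{-1}(h)$. Moving left ends travel strictly to the right, and moving right ends travel strictly to the left.

Call a level exceptional if it is the value of one of the two functions at an end of one of the two branches, at an end of a frozen interval of the two records, or at a crossing of the two functions. There are $\mathcal O(1)$ such levels. Between consecutive ones, any two ends are, apart from infinitesimals, either unequal throughout or equal throughout. In the second case they may both be fixed and included, and then the outcome is constant. Otherwise they are both moving left ends or both moving right ends. Then at every level the row with the larger index excludes its end first, so, by the rule for ties, it wins throughout.

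An exceptional level contributes only $\mathcal O(1)$ changes, because at most two of its steps affect the records. Therefore all changes can be found by examining these levels and one level in each gap between them. □

The algorithm keeps the next change of every monitored condition in a priority queue. A change may occur at a step, or on reaching or leaving a level. The algorithm jumps from one change to the next, and it treats simultaneous changes from the leaves upwards. Conflicts are removed one at a time by Lemma 8(b), any empty intervals being passed over first. This repair ends with viable $a$ and $b$, because a viable signature exists and lies between them.

It remains to apply the freezing rule. If no monitored condition changes at step $(h,i)$, then $a$ stays viable, so no freezing is due. If a change is scheduled at this step, we first make the following *test* at stage $(h,i)$. We obtain the two bounds (3.1) from the trees, in $\mathcal O(\log n)$ operations. Then we inspect the branches $a_i,a_i+1,\ldots$ of row $i$ until we find a value $\tau$ that satisfies (3.1) and $f_i(\tau)<h$. By Lemma 8(c), row $i$ has to be frozen if and only if there is no such value. In that case its records are replaced by frozen ones, and otherwise the step is taken. When all rows are frozen, we return $t_i^*=\max_{k\le i}L_k(a)$.

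**Lemma 10** This implementation of the sweep takes $\mathcal O(N\log^2n\,\log^*N)$ operations.

**Proof** There are $\mathcal O(N)$ replacements of records. Each one requires $\mathcal O(\log n)$ nodes to be revised, and each revision costs $\mathcal O(\log n)$ in the queue.

Consider a node whose rows have $K$ records altogether, and list the records that are successively one of its winners. By Lemma 9, any subsequence of this list that alternates between two records has bounded length. Szemerédi (1974) proved that a sequence on $K$ symbols, with no equal neighbours and with a fixed bound on the length of such alternations, has length $\mathcal O(K\log^*K)$. Summing over the $\mathcal O(\log n)$ layers of the trees, we find $\mathcal O(N\log n\,\log^*N)$ changes of winner.

Every event that is taken from the queue leads to a change of winner or to a replacement. Every change of winner alters $\mathcal O(1)$ entries of the queue. Thus the events, including the evaluations of (3.1), are within the stated bound.

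Finally, a test that fails inspects the branches of a row that is then frozen, so it occurs once per row. If a test succeeds first at branch $v$, then no viable signature after the step has $\sigma_i<v$, so the repair raises $a_i$ to at least $v$. Hence the number of inspections is $\mathcal O(N)$ plus the number of tests. □

In order to find out whether $\underline t^*$ is decisive, we repeat the sweep and pause at each stage $(h_i,n)$. There the admissible vectors are precisely the feasible ones with $f_k(t_k)\le\max[h_k,h_i]$ for all $k$. Therefore the test for row $i$ at this stage decides whether (1.2) can hold. These $n$ extra tests cost $\mathcal O(N+n\log n)$ in total. Lemmas 4, 5, 6 and 10 now complete the proof of Theorem 1.

## 4. The treatment of ties

When the problem is not decisive, a choice between two parts of the curve may depend on the whole list of distances. Our remedy is dynamic programming over prefixes, which is a familiar approach to isotonic regression (see Rote, 2019). The table has $\mathcal O(n^3m)$ entries. We show, however, that it can be described by $\mathcal O(N)$ zones whose boundaries seldom need attention.

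Let $\Lambda$ be the group of finite integer combinations of symbols $[y]$, $y\in\mathcal R$. For $X\neq0$, let $\operatorname{top}X$ be the largest $y$ with a nonzero coefficient, and let $X$ have the sign of that coefficient. We put $\operatorname{top}0=-\infty$. Then $\Lambda$ is an ordered group, and a feasible vector is optimal exactly when its *cost* $\sum_i[f_i(t_i)]$ is least. We use three evident facts:

- $0\le X\le Y$ implies $\operatorname{top}X\le\operatorname{top}Y$.
- The top of a sum of nonnegative elements is the largest of their tops.
- Adding an element of smaller top changes neither the sign nor the top.

By Lemma 7 we may restrict the parameters to $\Gamma$, which we sort and identify with $\{1,2,\ldots,M\}$. The branches of each row divide $\Gamma$ into *runs*, a shared end being given to the left branch. There are at most $N$ runs in all. The least cost of the first $j$ rows, subject to $t_j\le t$, is given by
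$$F_0=0,\qquad F_j(t)=\min_{u\le t}\{F_{j-1}(u)+[f_j(u)]\}. \tag{4.1}$$
In this section a signature $\sigma$ of length $j$ selects a run in each of the first $j$ rows. We define $W_\sigma$ by the same recurrence, with $u$ restricted to the selected runs, an empty minimum being $+\infty$. All these functions are nonincreasing, and $W_\sigma\ge F_j$.

Any one value $W_\sigma(t)$ can be *evaluated* in $\mathcal O(n\log^2n\,\log^*n)$ operations. Indeed, we confine each $t_i$ to the real interval that is spanned by the points of its run up to $t$. We check feasibility in one pass, and then we apply the sweep. It gives the required cost, by Lemmas 5, 6(b) and 7. Costs are stored as sorted lists.

For a nonincreasing function $W$ with $W(t-1)$ finite, we put
$$\mu_W(t)=\operatorname{top}\{W(t-1)-W(t)\},$$
and we say that $W$ *tapers* at $t$ if $\mu_W(t)\ge\mu_W(t+1)$.

**Lemma 11** Let $W$ be nonincreasing, let $f$ be the function of a row, and let $W'(t)$ be the least value of $G(u)=W(u)+[f(u)]$ over $u\le t$, where $u$ may be restricted to one run. Suppose that $W'(t-1)$ is finite and is attained at a point $u$ in the same run as $t+1$. If $W$ tapers at $t$, then so does $W'$.

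**Proof** If $f$ is constant or decreasing on the run, then $G$ is nonincreasing there, so $W'=G$ at $t-1$, $t$ and $t+1$. For $v=t$ and $v=t+1$, the value $\mu_{W'}(v)$ is $\mu_W(v)$ in the constant case, and it is $\max[\mu_W(v),f(v-1)]$ in the decreasing case. The result follows.

Now let $f$ be increasing. We may assume $W'(t+1)<W'(t)$, so $W'(t+1)=G(t+1)<G(t)$. Hence $W(t)-W(t+1)>[f(t+1)]-[f(t)]$, which gives
$$\mu_W(t)\ge\mu_W(t+1)\ge f(t+1)>f(t).$$
Moreover, we have the bounds
$$W'(t)-W'(t+1)\le G(t)-G(t+1)\le W(t)-W(t+1),$$
$$W'(t-1)-W'(t)\ge G(u)-G(t)\ge W(t-1)-W(t)-[f(t)].$$
The last expression is positive and its top is $\mu_W(t)$. Thus $\mu_{W'}(t)\ge\mu_W(t)\ge\mu_W(t+1)\ge\mu_{W'}(t+1)$. □

**Corollary 12** Every $W_\sigma$ tapers at every $t\in[2,M-1]$ for which $W_\sigma(t-1)$ is finite. In particular, if it has equal finite values at two consecutive points, then it is constant from there on.

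**Proof** We use induction on the length of $\sigma$. If $t+1$ is beyond the last selected run, then $W_\sigma(t+1)=W_\sigma(t)$. Otherwise Lemma 11 applies. □

After row $j$, the algorithm holds a partition of $\Gamma$ into intervals, called *zones*. Each zone has a signature $\sigma$ of length $j$, and we call $W_\sigma$ the function of the zone. We shall maintain $F_j=W_\sigma$ on the zone. Initially there is one zone, with the empty signature. Every zone except the first may carry an *alarm*, which is a later row at which it needs attention.

Row $j$ is processed as follows. We split the zones at the first points of the runs of row $j$, the leftmost part of a zone keeping its identity and its alarm. We extend the signature of each zone by the run that contains the zone. Then we visit the zones after the first one from left to right. Let $J$ be the current zone and let $\beta$ be its first point. Let $B'$ be its function, and let $A'$ be the function of the zone that now contains $\beta-1$. We leave $J$ alone unless one of these conditions holds:

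(E1) A run of row $j$ begins at $\beta$.

(E2) The zone that was visited just before $J$ has been deleted.

(E3) The alarm of $J$ is $j$.

In these cases we *examine* $J$. We find by bisection the least $\beta'\in J$ with $B'(\beta')<A'(\beta-1)$, and we transfer the points of $J$ before $\beta'$ to the preceding zone. If there is no such $\beta'$, then all the points are transferred and $J$ is deleted.

If $J$ survives, its alarm is reset. For $l\ge j$, let $A_l$ be the function of the signature of the preceding zone, extended in rows $j+1,\ldots,l$ by the runs that contain $\beta'$. We define
$$\Phi(l)=A_l(\beta')-B'(\beta')-\sum_{k=j+1}^{l}[f_k(\beta')]. \tag{4.2}$$
This expression is nonincreasing in $l$, because $A_l(\beta')\le A_{l-1}(\beta')+[f_l(\beta')]$. The alarm is the least $l\in(j,n]$ with $\Phi(l)\le0$, if there is one, and it too is found by bisection. Thus an examination needs $\mathcal O(\log(nm))$ evaluations.

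**Lemma 13** After row $j$, the function of each zone equals $F_j$ on that zone. Further, at the first point of any zone but the first, the function of the preceding zone is strictly greater than $F_j$.

**Proof** We use induction on the rows, and on the zones from left to right. Write $f=f_j$ and $G=F_{j-1}+[f]$. By separating the cases $u<\beta$ and $u\in J$ in (4.1), we obtain
$$F_j(t)=\min[F_j(\beta-1),B'(t)],\qquad t\in J, \tag{4.3}$$
where $F_j(\beta-1)=A'(\beta-1)$. For the first zone, the same argument gives $F_j=B'$.

Suppose that neither (E1) nor (E2) holds. Then, in each row $l\le j$ since the last examination of $J$, the signature of the zone containing $\beta-1$ has been extended by the run containing $\beta$. Its function in row $l$ is therefore the $A_l$ of that examination. We include in the induction the statement that $F_l(\beta)=F_{l-1}(\beta)+[f_l(\beta)]$ in every row $l$ where $J$ is left alone. Thus the expression (4.2) of the last examination satisfies $\Phi(j)=A'(\beta)-G(\beta)$.

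If (E3) also fails, then $G(\beta)<A'(\beta)\le F_j(\beta-1)$. Hence $F_j(\beta)=G(\beta)$. Since $B'(t)\le G(\beta)$ on $J$, equation (4.3) gives $F_j=B'$ there, as required.

If (E3) holds, let $A$ be the function of the preceding zone after row $j-1$. We have $A'(\beta)\le G(\beta)<A(\beta)+[f(\beta)]$, so the minimum that defines $A'(\beta)$ is not attained at $\beta$. Therefore some $u<\beta$ in the run that contains $J$ satisfies
$$A'(\beta-1)=A'(\beta)=A(u)+[f(u)]\le G(\beta). \tag{4.4}$$

We claim that, in every examination, $A'$ is constant from $\beta-1$ onwards. Under (E1), the last run of its signature ends before $\beta$. Under (E2), the preceding zone has just received points on which $F_j$ does not decrease, so $A'(\beta-2)=A'(\beta-1)$, and Corollary 12 applies. In the remaining case, the claim follows from (4.4) and Corollary 12.

Consequently (4.3) gives $F_j=A'$ on the transferred points, and it gives $F_j=B'<A'$ on the rest of $J$. □

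**Lemma 14** The total number of examinations is at most $6N$.

**Proof** At most $N$ examinations satisfy (E1). At most $N$ zones are created by splitting, so at most $N$ examinations satisfy (E2). Call the other examinations *pure*. Every zone but the first begins with an examination under (E1). Hence it suffices to prove that a zone cannot survive two pure examinations, unless one of another kind comes between them.

Call a zone with first point $\beta$ *firm* after row $j$ if it is a single point or if $F_j$ tapers at $\beta$. We consider a row $j$ in which neither (E1) nor (E2) holds for $J$, and we retain the notation of the previous proof.

First we show that, if $J$ survives this row, and if either it was firm or it is examined, then it is firm afterwards. Let $\beta'$ be its new first point, so $\beta'=\beta$ if it is left alone. If $\beta'+1$ is not in $J$ when $J$ is visited, then either the zone remains a single point, or it receives $\beta'+1$ by a transfer. A transfer implies $F_j(\beta'+1)=F_j(\beta')$, so the zone is firm in both cases.

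Therefore we assume $\beta'+1\in J$. Then $F_{j-1}$ tapers at $\beta'$. Indeed, if $J$ is left alone, this is the assumption of firmness. If $J$ is examined, then (4.4) gives $F_j(\beta)=F_j(\beta-1)$, so $\beta'>\beta$. Thus $\beta'-1$, $\beta'$ and $\beta'+1$ were in one zone after row $j-1$, and Corollary 12 applies.

Moreover, $F_j(\beta'-1)=A'(\beta-1)=A(u)+[f(u)]$ for some $u<\beta$ in the run containing $J$. Since $A\ge F_{j-1}$, this $u$ attains the minimum (4.1) for $F_j(\beta'-1)$. Lemma 11 now shows that $F_j$ tapers at $\beta'$.

Secondly, we show that a pure examination deletes a firm zone. Lemma 13 and expression (4.4) provide
$$0<F_{j-1}(\beta-1)-F_{j-1}(\beta)\le A(u)-F_{j-1}(\beta)\le[f(\beta)]-[f(u)].$$
Hence $f$ is increasing on the run, and $\mu_{F_{j-1}}(\beta)\le f(\beta)$. Firmness and Corollary 12 then give
$$\mu_{F_{j-1}}(t)\le f(\beta)<f(t),\qquad t\in J,\ \ t>\beta.$$
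It follows that $G$ is increasing on $J$. We also have $G(\beta)\ge F_j(\beta-1)$ from (4.4). Thus $F_j=F_j(\beta-1)$ throughout $J$, and $J$ is deleted. The two assertions together prove the lemma. □

The algorithm therefore makes $\mathcal O(N\log(nm))$ evaluations. Sorting $\Gamma$ takes $\mathcal O(n^2m\log(nm))$ operations, and the other work is $\mathcal O(N)$ per row. After row $n$, we evaluate the function of the last zone at $M$. The sweep in this evaluation returns a feasible vector of cost $F_n(M)$, which is optimal. The proof of Theorem 2 is complete.

## 5. A lower bound and some remarks

We prove Theorem 3 by way of a question about words. The encoding of coordinates is of a kind that is standard in lower bounds for string problems (Abboud, Backurs and Vassilevska Williams, 2015; Bringmann and Künnemann, 2015). Related questions about subsequences and windows are studied by Bille, Gørtz, Mozes, Steiner and Weimann (2022), and by Kosche, Koß, Manea and Pak (2022).

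Let $y_1,\ldots,y_p$ and $z_1,\ldots,z_q$ be vectors in $\{0,1\}^D$, where $q\le p$. We use the five letters $\langle$, $0$, $1$, $\#$ and $\rangle$, and we form the words
$$U(y)=\langle\;y^{(1)}\#\cdots y^{(D)}\#\;\rangle,\qquad V(z)=\langle\;w_1\#\cdots w_D\#\;\rangle,$$
where $w_r$ is $0$ if $z^{(r)}=1$ and $w_r$ is $01$ otherwise. Then $U(y)$ is a subsequence of $V(z)$ if and only if $y$ and $z$ are orthogonal. In particular, every $U(y)$ is a subsequence of $Z=V(0)$.

Let $X$ be the concatenation of $U(y_1),\ldots,U(y_p)$, with $q$ extra copies of $U(y_1)$ at each end, and let
$$Y=Z\,V(z_1)\,Z\,V(z_2)\cdots Z\,V(z_q)\,Z.$$
A *window* consists of $q+2$ consecutive $U$-words of $X$. There are $K=p+q-1$ windows.

**Lemma 15** Some window is a subsequence of $Y$ if and only if some $y_r$ is orthogonal to some $z_j$.

**Proof** Given an orthogonal pair, take the window with $j$ words before $U(y_r)$. Place $U(y_r)$ in $V(z_j)$, and place the other words in the copies of $Z$. Conversely, if a window is a subsequence of $Y$, then the brackets force its words to occupy disjoint groups of consecutive blocks of $Y$. There are only $q+1$ copies of $Z$, so some word lies within one block $V(z_j)$. □

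We identify the five letters, in the given order, with the points $(c,0)$, $c=-2,-1,0,1,2$. The curve begins with the segment from $P=(2,0)$ to $(7,0)$, and it ends with the segment from $(-7,0)$ to $Q=(-2,0)$. Its middle part stays at distance at least $5$ from the segment $PQ$, except that it makes one *dip* for each letter of $Y$ in turn. The dip for $(c,0)$ passes through $(c,3.9)$, and it stays in the region
$$\{(\xi,\eta):|\xi-c|\le0.01,\ \eta\ge3.9\}.$$
A smooth curve of this kind can be assembled from $m=\mathcal O(qD)$ axis-parallel segments and quarter circles.

Let $n$ be the length of $X$, let $\varepsilon=1/(400n)$, and let $u_k$ and $v_k$ be the positions in $X$ of the first and last letters of window $k$. We place $x_i$ at the $i$-th letter of $X$. Then, for each $k$, we shift $x_{u_k}$ to the left by $2k\varepsilon$, and we shift $x_{v_k}$ to the right by $(2k-1)\varepsilon$.

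**Lemma 16** Let each of these points be perturbed by less than $\varepsilon/4$, and let $\underline t$ be optimal for the perturbed points. Then $s(t_{v_1})$ is off the last segment of $\mathcal S$ if and only if some window is a subsequence of $Y$.

**Proof** Every point is within $0.006$ of its letter, and $(0.99^2+3.9^2)^{1/2}>4.02$. Hence, in the middle part of $\mathcal S$, the distance from $x_i$ exceeds $4.01$ except in the dips for its own letter. Each of those dips passes at a distance less than $4$.

The point of the first segment nearest to $x_{u_k}$ is $P$, at distance $\rho_k$ say. The point of the last segment nearest to $x_{v_k}$ is $Q$, at distance $\lambda_k$ say. The shifts provide
$$4<\lambda_1<\rho_1<\lambda_2<\rho_2<\cdots<\lambda_K<\rho_K<4.01. \tag{5.1}$$
All other distances from the data points to $P$ and $Q$ are less than $\lambda_1$.

We use the following remark. A rival vector is strictly better than $\underline t$ if it is no worse in each row of some set, and if it has a smaller maximum distance over the remaining rows.

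Suppose that $x_{v_1}$ is moved to the last segment. Then so is every $x_{v_r}$, and its distance is at least $\lambda_r$. If window $k$ were a subsequence of $Y$, we could move its points into the corresponding dips, all earlier points to $P$, and all later points to $Q$. This rival has the distances $\lambda_r$ in the rows $v_r$, $r>k$. By (5.1), all its other distances are less than $\lambda_k$. It would therefore be better than $\underline t$, so no window is a subsequence of $Y$.

Otherwise, let $l\ge1$ be the greatest index such that $x_{v_l}$ is not moved to the last segment. We compare $\underline t$ with the rival that moves every point to $Q$. The remark shows that all distances of $\underline t$, outside the rows $v_r$ with $r>l$, are at most $\lambda_l$. Since $\rho_l>\lambda_l$, the point $x_{u_l}$ is not moved to the first segment. Thus all the points of window $l$ go to the middle part, each into a dip for its own letter. Adjacent letters of $X$ differ, so these dips are distinct and in order. Hence window $l$ is a subsequence of $Y$. □

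Now let two lists of $p$ vectors be given. The construction has $pD\le n=\mathcal O(pD)$ and $m\le CqD$ for a constant $C\ge1$. We take $q=\lfloor p^\gamma/(CD)\rfloor$, so that $m\le n^\gamma$. If $q=0$, then $p$ is polynomial in $D$ and exhaustive search suffices. Otherwise we divide the second list into $\mathcal O(p^{1-\gamma}D)$ groups of size $q$, repeating vectors if necessary, and we solve one curve problem for each group. We have $n^{-2}<\varepsilon/4$ for large $n$, so Lemmas 15 and 16 show that the answers reveal whether there is an orthogonal pair. The total work is $\mathcal O(p^{2-\delta}D^3)$, which proves Theorem 3.

Lemma 16 holds on an open set of data, so the difficulty is not caused by ties. We treat the orthogonal vectors hypothesis as an assumption in its own right, with polynomial dependence on $D$. The strong exponential time hypothesis, from which it used to be derived, was reported to be false in 2026 (see Kundu, Panolan, Saurabh, Xue and Zehavi, 2026).

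Our algorithms do not conceal any growth in the degrees of algebraic numbers. By Lemma 7, each freezing level is a value $f_i(\tau)$ with $\tau\in\Gamma$. Hence every number that they compare is defined, through boundedly many equations of bounded degree, by boundedly many input numbers. For rational inputs of $\mathcal O(\log(nm))$ bits, which include those of this section, the bounds of Theorems 1 and 2 therefore hold for bit operations, up to further logarithmic factors.

Two gaps remain. We have not shown that the extra factor of $n$ in Theorem 2 is necessary for indecisive problems, and Theorem 3 gives no matching bound when $m$ is much larger than $n$. Moreover, the algorithms have not been implemented, so we make no claim about their speed on the examples where Powell's method is already fast.

## References

A. Abboud, A. Backurs and V. Vassilevska Williams (2015), "Quadratic-time hardness of LCS and other sequence similarity measures", arXiv:1501.07053.

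F. Bach (2018), "Efficient algorithms for non-convex isotonic regression through submodular optimization", arXiv:1707.09157.

J. Basch, L.J. Guibas and J. Hershberger (1999), "Data structures for mobile data", *Journal of Algorithms*, Vol. 31, pp. 1–28.

P. Bille, I.L. Gørtz, S. Mozes, T.A. Steiner and O. Weimann (2022), "The fine-grained complexity of episode matching", in *Proceedings of CPM 2022*.

K. Bringmann and M. Künnemann (2015), "Quadratic conditional lower bounds for string problems and dynamic time warping", arXiv:1502.01063.

K. Buchin, M. Buchin, W. Meulemans and B. Speckmann (2012), "Locally correct Fréchet matchings", arXiv:1206.6257.

M. Kosche, T. Koß, F. Manea and V. Pak (2022), "Subsequences in bounded ranges: matching and analysis problems", arXiv:2207.09201.

M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi (2026), "After ETH: foundations of subexponential parameterized algorithms", arXiv:2612.03668.

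R. Kyng, A. Rao and S. Sachdeva (2015), "Fast, provable algorithms for isotonic regression in all $\ell_p$-norms", arXiv:1507.00710.

M.J.D. Powell (1998), "An optimal way of moving a sequence of points onto a curve in two dimensions", Report DAMTP 1997/NA21 (revised), University of Cambridge.

J.R. Rice (1962), "Tchebycheff approximation in a compact metric space", *Bulletin of the American Mathematical Society*, Vol. 68, pp. 405–410.

G. Rote (2014), "Lexicographic Fréchet matchings", in *Abstracts of the 30th European Workshop on Computational Geometry*.

G. Rote (2019), "Isotonic regression by dynamic programming", in *Proceedings of SOSA 2019*, Article 1.

Q.F. Stout (2012), "Strict $L_\infty$ isotonic regression", *Journal of Optimization Theory and Applications*, Vol. 152, pp. 121–135.

E. Szemerédi (1974), "On a problem of Davenport and Schinzel", *Acta Arithmetica*, Vol. 25, pp. 213–224.
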